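# Nearly Linear Time Solution of Fully Observed Diffusion Control Problems with High Contrast, Using Inexact Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear-quadratic control of a diffusion equation whose discretization is a symmetric diagonally dominant M-matrix with bounded stencil. Each control acts on one node, and all nodes are observed with equal weight. We give a randomized algorithm whose operation count is that of one simulation times a polylogarithmic factor. The conductivity, geometry and control region are arbitrary. The contrast, mesh size and regularization parameter enter only through logarithms. The main step is a nearly linear time solver for $A^2+D$, where $A$ is any such matrix and $D$ is any nonnegative diagonal matrix. It uses a hierarchy of inexact reduced Hessians whose cost decreases with their accuracy. Pointwise constraints on Dirichlet controls are also covered, with a cost that depends on the smallest eigenvalue of the reduced Hessian.

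## 1. Introduction

Recovering a boundary value or a source from measurements of a diffusing field usually costs many simulations of that field. A model problem is to find $m=m(x)$ from observations of $u(\cdot,T)$, where

$$u_t=\nabla\cdot(a\nabla u)\ \text{ in }\Omega,\qquad u=m\ \text{ on }\partial\Omega,\qquad u=u_0\ \text{ at }t=0. \tag{1.1}$$

Du, Haber, Karampataki and Szyld [6] treat the case $a\equiv1$ by conjugate gradients on the reduced Hessian. Every iteration needs a forward and an adjoint solve. Building on [18, 22], they give a computable tolerance for these solves that controls the residual gap, and they report savings of up to one half. See [7] for later criteria. Such relaxation does not reduce the number of outer iterations, which grows under refinement in their experiments. This leaves the underlying question open: can inexact products make the inverse problem about as cheap as the forward problem?

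The forward problem can be solved in nearly linear time for any conductivity [20]. For the inverse problem, the known robust preconditioners use additional structure. The factorization in [16] is for controls distributed over the whole domain. The boundary preconditioner in [17] is for constant coefficients, and [13] relies on $H^2$ regularity. The recent estimates in [8] allow general control regions, but their constants depend on the control cost. We know of no earlier nearly linear bound that is uniform in the conductivity, the control region and the regularization. Several modest extensions of Laplacian systems are in fact as hard as general linear systems [10].

Our goal is to prove such a bound. Let $A$ be a positive definite, diagonally dominant M-matrix of order $n$. We count operations in exact arithmetic, and $\tilde O$ hides powers of the logarithms of the size, the range of the data and the inverse accuracy. The algorithms are randomized.

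* **Theorem 5.3.** Let $D\ge0$ and $\Theta$ be diagonal, with $\Theta_{xx}$ at least the number of nonzeros in row $x$ of $A$. Then systems with matrix $A\Theta^{-1}A+D$ can be solved in $\tilde O(\operatorname{tr}\Theta)$ operations. For a bounded stencil, this solves $A^2+D$ in $\tilde O(n)$ operations.
* **Theorem 5.4.** Suppose that the stencil is bounded, each control acts on one node, and all nodes are observed with equal weight. Then the problem of [6], with $\ell^2$ regularization of any size $\gamma\ge0$, is solved to accuracy $\epsilon$ by $\lceil2\log(2/\epsilon)\rceil$ forward and adjoint solves and $\tilde O(n)$ further operations. Time-dependent controls with space-time tracking cost $\tilde O(kn)$ for $k$ time steps. Pointwise constraints on time-independent Dirichlet controls cost $\tilde O(kn/\sqrt\sigma)$, where $\sigma\le1$ is a lower bound for the reduced Hessian.

The proof has two new ingredients. The first is an exact factorization of the control-to-state map through geometrically shrinking sets of nodes. The second compresses each factor in operator norm, in a time that depends only logarithmically on the accuracy.

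The closest earlier result is the subspace sparsifier of Li and Schild [11], from which we take the idea of compressing a network by conditioning on a random spanning tree. Their sparsifier preserves energies. This does not control hitting probabilities when conductances vary widely, and hitting probabilities are what we need. We reveal the tree gradually, as in localization schemes [5], and use an Agmon-type estimate with a landscape function, as in [2]. The final recursion follows the pattern of [3, 20] and, with constraints, of [4].

Section 2 formulates the problem and lists the tools. Sections 3 and 4 contain the factorization and the compression, and section 5 contains the main theorems. Section 6 discusses their assumptions, and section 7 concludes.

## 2. Details of the problem

**2.1. The forward problem.** Call $A$ an *SDDM matrix* if it is symmetric positive definite, has nonpositive off-diagonal entries, and satisfies $A\mathbf 1\ge0$. The standard finite difference and two-point finite volume discretizations of (1.1) on a uniform grid give such a matrix for every $a>0$. With $k$ backward Euler steps and $T=k\,\delta t$, the state satisfies

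$$Bu_i=u_{i-1}+\delta t\,Mm,\qquad B=I+\delta t\,A. \tag{2.1}$$

We assume that each column of $M$ has exactly one nonzero, so $MM^T$ is diagonal. This includes boundary controls and controls distributed over any set of nodes. After subtracting the free evolution, we may take $u_0=0$. Then $u_k=Jm$ with $J=(I-B^{-k})A^{-1}M$.

**2.2. The optimization problem.** Given data $d$, we minimize

$$\tfrac12\|Jm-d\|^2+\tfrac\gamma2\|m\|^2. \tag{2.2}$$

The reduced Hessian is $H=J^TJ+\gamma I$. In the *tracking problem*, $m$ is replaced by $m_i$ in (2.1), and $J$ maps $(m_1,\dots,m_k)$ to $(u_1,\dots,u_k)$.

Let $\epsilon\in(0,\frac12)$. Choose $U\ge2$ so that all nonzero matrix entries, nonzero row sums of $A$, and nonzero scalar parameters have absolute values in $[1/U,U]$. Put

$$\Lambda=\log(nU/\epsilon),\qquad \tilde O(N)=O\big(N\Lambda^{O(1)}\big).$$

A positive number is *moderate* if its logarithm is $O(\Lambda)$ in absolute value. It is *negligible* if it is at most $\exp(-C\Lambda)$, where the constant $C$ can be taken as large as we wish. *With high probability* (w.h.p.) means with negligible failure probability.

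**2.3. Networks.** A *network* is a multigraph with conductances $a_e>0$ whose vertices are either *free* or *roots*. Every free vertex is connected to a root. One root is the *ground* and always has value zero.

Let $L$ be the Laplacian restricted to the free vertices, and let $M$ hold the conductances to the roots other than the ground. Put

$$G=L^{-1},\qquad W=GM.$$

Root values $m$ have the harmonic extension $u=Wm$. The entry $W_{xy}$ is the probability that the random walk from $x$ is absorbed at $y$, so $W\ge0$ and $W\mathbf 1\le\mathbf 1$. Also, $G_{vx}/G_{xx}$ is the probability that the walk from $v$ visits $x$.

All our networks have a moderate number $E$ of edges and moderate conductances. Thus $\|L\|$ and $\|G\|$ are moderate. We use four known results.

* **(T1)** W.h.p., in $\tilde O(E)$ operations one can construct a fixed matrix within negligible distance of $G$. Products with it and its transpose cost $\tilde O(E)$ [9, Theorems 1.2 and 3.1].
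* **(T2)** W.h.p., the norms of all columns of a matrix of moderate dimensions can be estimated within a factor $1.1$ from $O(\Lambda)$ products with its transpose. This is the Johnson–Lindenstrauss lemma, used as in [19].
* **(T3)** The *forest law* gives probability proportional to $\prod_{e\in\mathcal T}a_e$ to each spanning forest $\mathcal T$ with exactly one root per tree. Under this law, $x$ lies in the tree of $y$ with probability $W_{xy}$. An edge $e$ lies in $\mathcal T$ with probability $a_e$ times its effective resistance, computed with the roots identified [12, Chapter 4]. The law can be sampled with negligible total variation error in $\tilde O(E)$ operations [1, Theorem 2].
* **(T4)** Suppose a $d_1\times d_2$ matrix martingale has increments of norm at most $\varsigma$, and both its predictable quadratic variations have norm at most $\varsigma^2$. The probability that it ever moves a distance $\eta$ from its initial value is at most $(d_1+d_2)\exp\big(-\frac{\eta^2/2}{\varsigma^2+\varsigma\eta/3}\big)$ [21, Corollary 1.3].

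## 3. The reduced Hessian of a network

Consider a network in which each root other than the ground has exactly one edge. Call these roots *controls*. Let $\theta_x\ge1$ be at least the number of free neighbors of $x$, and at least the number of controls at $x$. Put $\Theta=\operatorname{diag}(\theta)$ and $N=\operatorname{tr}\Theta$. We study

$$\mathcal H=I+W^T\Theta W. \tag{3.1}$$

Start walks with total mass $\theta_x$ at each $x$, and let $\psi=G\theta$. A root attached to $x$ by conductance $a$ absorbs the mass $a\psi_x$, which we call its *load*. The ground is exempt from all load bounds.

Large loads are what makes $\mathcal H$ ill-conditioned. We reduce them by adding new roots, called *probes*, each with one edge. Fix $\rho=C\Lambda$ with $C$ large.

**Lemma 3.1.** *Let $1\le K\le2N$, and suppose that all loads are at most $2K$. W.h.p., with $\tilde O(E)$ operations for the solves and $\tilde O(N)$ others, one can add probes so that:*

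1. *all loads are at most $K$, and each new probe has load at least $K/\rho$;*
2. *there are $O(N\Lambda/K)$ new probes, of which $O(\Lambda\theta_x)$ are attached to $x$;*
3. *the new potential satisfies $\psi/10\le\psi'\le\psi$.*

*Proof.* The quantity $h_x=\psi_x/G_{xx}$ is the mass of the walks that ever visit $x$. Each $G_{xx}$ is a squared column norm of the weighted incidence matrix times $G$. By (T1) and (T2), we can therefore find a set $\mathcal X$ with

$$\{h\ge K\}\subseteq\mathcal X\subseteq\{h\ge K/2\}.$$

For $y\in\mathcal X$, let $\mu_y$ be the mass of the walks whose first vertex in $\mathcal X$ is $y$. It is computed by one solve on the complement of $\mathcal X$. We have $\sum\mu_y\le N$, and the Markov property gives $G\mu=\psi$ on $\mathcal X$. A walk counted by $\mu_y$ either starts at $y$ or arrives from a free neighbor with $h<K$. Hence $\mu_y\le2\theta_yK$.

Put $w=2K/\rho$. Round the numbers $3\mu_y/(4w)$ independently and without bias to adjacent integers $n_y$. Put $\hat\mu_y=wn_y$. Then $n_y=O(\Lambda\theta_y)$, and w.h.p. $\sum n_y=O(N/w)$.

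For $x\in\mathcal X$, the number $(G\hat\mu)_x$ has mean $\frac34\psi_x$. It is a constant plus independent terms with values in $[0,wG_{xx}]$, and $wG_{xx}\le4\psi_x/\rho$. By Chernoff's bound, w.h.p.

$$\tfrac58\psi\le G\hat\mu\le\tfrac78\psi\quad\text{on }\mathcal X.$$

Off $\mathcal X$, the function $\frac78\psi-G\hat\mu$ is superharmonic, so the upper bound holds everywhere. Thus $\psi'=\psi-G\hat\mu$ lies between $\psi/8$ and $\psi$, and is at most $\frac38\psi$ on $\mathcal X$.

Attach $n_y$ probes to $y$, each with conductance $w/\psi'_y$. The new matrix is $L+\operatorname{diag}(\hat\mu/\psi')$, and it maps $\psi'$ to $\theta$. So $\psi'$ is the new potential, and every new probe has load $w$.

An old root attached to a vertex of $\mathcal X$ now has load at most $\frac34K$. An old root attached to $x\notin\mathcal X$ has load $a\psi'_x\le h_x<K$, because $G_{xx}\le1/a$. The slack in these bounds absorbs the negligible errors in computing $\mu$ and $\psi'$. ∎

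Let $p=\lceil\log_2N\rceil+1$. Call the original network $\mathcal N_p$; its loads are at most $N$. For $j=p-1,\dots,0$, apply Lemma 3.1 with $K=2^j$ to pass from $\mathcal N_{j+1}$ to $\mathcal N_j$.

Call the probes added in this step *generation $j$*. Write $L_j=L_{j+1}+D_j$ and $\psi_j=L_j^{-1}\theta$. For a probe $y$ of generation $j$, let $w_y\in[2^j/\rho,\,2^j]$ be its load in $\mathcal N_j$. Each $\mathcal N_j$ has $\tilde O(N)$ edges. By item 3 and $p=O(\Lambda)$, all conductances stay moderate.

Given $m$, let $u=Wm$, and give each probe the value of $u$ at the vertex to which it is attached. Collect the values of generation $j$ in $z_j$. No current flows through a probe edge, so $u$ is harmonic in every $\mathcal N_j$. Consequently

$$z_j=P_j\,(z_{>j},m), \tag{3.2}$$

where $P_j$ consists of the rows of the hitting matrix of $\mathcal N_{j+1}$ at the vertices that carry generation $j$.

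Let $\mathcal P$ be the block strictly triangular matrix formed by the probe columns in (3.2). Define

$$\|z\|_w^2=\sum_y w_yz_y^2,\qquad \|m\|_i^2=\|m\|^2+\sum_{j\ge i}\|z_j\|^2.$$

In particular, $\|m\|_i=\|m\|$ for $i\ge p$.

**Lemma 3.2.**

1. *The column sums of $P_j$ are at most $2\rho$.*
2. *If $\mathcal P'$ is a principal submatrix of $\mathcal P$, then $\|(I-\mathcal P')^{-1}\|_w\le p$.*
3. *For $i<l$, we have $\|m\|_l^2\le\|m\|_i^2\le(1+\rho p^22^{l-i})\|m\|_l^2$.*
4. *We have $\frac12m^T\mathcal Hm\le\|m\|_0^2\le O(\Lambda^2)\,m^T\mathcal Hm$.*

*Proof.* Let $y'$ be a root of $\mathcal N_{j+1}$ attached to $x$ by conductance $a$. Since $\psi_{j+1}-\psi_j=L_{j+1}^{-1}D_j\psi_j$, summing over the probes $y$ of generation $j$ gives

$$\sum_y w_y(P_j)_{yy'}=a\,(\psi_{j+1}-\psi_j)_x. \tag{3.3}$$

The right side is at most $2^{j+1}$, which proves item 1.

If $y'$ is a root of $\mathcal N_l$, the sum of (3.3) over $j<l$ telescopes. It is at most the load of $y'$ in $\mathcal N_l$. For a probe $y'$ of generation $l$, this load is $w_{y'}$. All row sums are at most one, so Jensen's inequality gives $\|\mathcal P'\|_w\le1$. Since $(\mathcal P')^p=0$, item 2 follows.

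For item 3 we may assume $l\le p$. Write (3.2) for $j<l$ as $z_{<l}=\mathcal P'z_{<l}+f$, where $f$ depends on $(z_{\ge l},m)$. The same telescoping sum and Jensen's inequality give $\|f\|_w^2\le2^l\|m\|_l^2$. Hence $\|z_{<l}\|_w^2\le p^22^l\|m\|_l^2$. Now use $w_y\ge2^i/\rho$ for generations $j\ge i$.

Finally, all loads in $\mathcal N_0$ are at most one, so Jensen's inequality gives $u^T\Theta u\le\|m\|_0^2$. Conversely, each vertex $x$ carries $O(p\Lambda\theta_x)$ probes in total. These two facts prove item 4. ∎

## 4. Inexact products

The matrices $P_j$ have few rows, but an exact product still needs a solve on the whole network. We now replace that network by a small one.

In this section the network is arbitrary. Let $\Gamma$ select a list of $q$ free vertices, with repetitions allowed, where $q$ is moderate. Let $P=\Gamma W$, and suppose that its column sums are $O(\Lambda)$.

Redefine the potential by

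$$\nu=\Gamma^T\mathbf 1+\mathbf 1/n,\qquad \psi=G\nu,$$

with $\psi=0$ at the roots. Its values at free vertices are moderate. For an edge $e=xy$, put

$$(\nabla v)_e=\sqrt{a_e}\,(v_x-v_y),\qquad \Psi_{ee}=\max(\psi_x,\psi_y),$$

where $\Psi$ is diagonal. In matrix products, $\nabla$ acts on functions that vanish at the roots, so $L=\nabla^T\nabla$.

The response of $P$ to a change of conductances is described by three matrices:

$$X=\Gamma G\nabla^T\Psi^{-1/2},\qquad Ym=\Psi^{1/2}\nabla u,\qquad Z=\Psi^{1/2}\nabla G\nabla^T\Psi^{-1/2}.$$

Here $u$ is the harmonic extension of $m$, including its root values.

**Lemma 4.1.** *There is $\beta=O(\Lambda)$, $\beta\ge1$, such that $\|X\|,\|Y\|,\|Z\|\le\beta$. Moreover, $\|Y\|_F^2\le q+1$.*

*Proof.* Let $\omega=M^T\psi$. Its entries are $O(\Lambda)$, and their sum is at most $q+1$. At a free vertex $x$, harmonicity gives

$$\sum_ya_{xy}(u_y-u_x)^2=\sum_ya_{xy}(u_y^2-u_x^2).$$

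Multiplying by $\psi_x$ and summing over $x$ gives $\|Ym\|^2\le\sum_y\omega_ym_y^2$. This proves both claims about $Y$.

For free $x$, put $r_{xy}=(\psi_y/\psi_x)^{1/2}$. If $\varphi>0$ on the free vertices and $v$ vanishes at the roots, then $\|\nabla v\|^2\ge\sum_xv_x^2(L\varphi)_x/\varphi_x$. This follows by summing over the edges the inequality $2v_xv_y\le v_x^2\varphi_y/\varphi_x+v_y^2\varphi_x/\varphi_y$. Take $\varphi=\sqrt\psi$ and use $1-r=\frac12(1-r^2)+\frac12(1-r)^2$. The result is

$$\|\nabla v\|^2\ge\frac12\sum_xv_x^2\Big(\frac{\nu_x}{\psi_x}+\sum_ya_{xy}(1-r_{xy})^2\Big). \tag{4.1}$$

Define $s$ by $1/(1-s)=2+\log(\psi_{\max}/\psi_{\min})$, which is $O(\Lambda)$. Put $\chi=\psi^s\psi_{\min}^{1-s}$, so that $\psi/3\le\chi\le\psi$. For arbitrary $f$ and $f'$, let

$$g=G(\Gamma^Tf+\nabla^T\Psi^{1/2}f'),\qquad v=g/\sqrt\chi,\qquad z=g/\chi,$$

all equal to zero at the roots. Then $X^Tf+Z^Tf'=\Psi^{-1/2}\nabla g$.

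Consider an edge between free vertices with $\psi_x\ge\psi_y$, and write $r=r_{yx}\ge1$. Then

$$\frac{g_x-g_y}{\sqrt{\chi_x}}=v_x-r^{-s}v_y,\qquad \sqrt{\chi_x}\,(z_x-z_y)=v_x-r^sv_y. \tag{4.2}$$

If $y$ is a root, both left sides equal $v_x$. The expressions in (4.2) are at most $|v_x-v_y|+(r-1)|v_y|$ in absolute value. Together with (4.1), this gives

$$\|\Psi^{-1/2}\nabla g\|\le3\|\nabla v\|,\qquad \|\Psi^{1/2}\nabla z\|\le6\|\nabla v\|,\qquad \|\Gamma z\|\le3\|\nabla v\|. \tag{4.3}$$

The product of the two expressions in (4.2) is $(v_x-v_y)^2-v_xv_y(r^s+r^{-s}-2)$. The power series of $\cosh$ gives

$$r^s+r^{-s}-2\le s^2\,|1-r_{xy}|\,|1-r_{yx}|.$$

By the arithmetic-geometric mean inequality and (4.1), it follows that $(\nabla g)^T\nabla z\ge(1-s^2)\|\nabla v\|^2$. On the other hand, (4.3) gives

$$(\nabla g)^T\nabla z=f^T\Gamma z+f'^T\Psi^{1/2}\nabla z\le6(\|f\|+\|f'\|)\,\|\nabla v\|.$$

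Hence $\|\nabla v\|=O(\Lambda)(\|f\|+\|f'\|)$. The first bound in (4.3) completes the proof. ∎

Let $\hat X$ be $X$ with the row $\mathbf 1^TX$ appended. The *score* of an edge is $\|\hat X_{:e}\|^2+\|Y_{e:}\|^2$. By Lemma 4.1, the scores sum to at most $4q\beta^2$. By (T1) and (T2), they can be estimated within a factor two, apart from negligible errors, in $\tilde O(E+q)$ operations.

The algorithm below changes only edges with small scores, and it does so without biasing $P$. For a target accuracy $\tau$, its parameters are

$$\delta=\frac1{C\beta\Lambda},\qquad n_o=\lceil C'\Lambda\delta^{-2}\rceil,\qquad E_*=\frac{160\,q\beta^2n_b^2}{\tau^2}.$$

Here $C$ and $C'$ are large constants, and $n_b=O(n_o\Lambda)$ is the bound on the number of batches derived in the proof.

---

**Algorithm 1: compression of $P$**

1. Draw $\mathcal T$ from the forest law. Mark all edges active.
2. While the number $E'$ of active edges exceeds $E_*$, perform a *batch*:
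   - (a) Let $\mathcal F$ contain the $\lceil E'/2\rceil$ active edges with the smallest estimated scores in the current network.
   - (b) Draw $\lfloor|\mathcal F|/2\rfloor$ edges from $\mathcal F$, uniformly and without replacement. For each such edge $f$, draw a sign $\xi=\pm1$ with mean $\delta$ if $f\in\mathcal T$ and mean $0$ otherwise. Multiply $a_f$ by $1+\delta\xi$.
   - (c) Retire every edge that has received $n_o$ signs. Retired edges remain in the network but are no longer active.
3. Contract the retired edges whose signs sum to more than $\delta n_o/2$. Delete the other retired edges.

---

**Theorem 4.2.** *Suppose that $P=\Gamma W$ has $q$ rows and column sums $O(\Lambda)$, and let $\tau\le1$ be moderate. W.h.p., in $\tilde O(E+q)$ operations one can construct a matrix $\tilde P$ with $\|\tilde P-P\|\le\tau$. It has $\tilde O(q/\tau^2)$ nonzero columns, and products with $\tilde P$ and $\tilde P^T$ cost $\tilde O(q/\tau^2)$.*

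*Proof.* We may assume that $\mathcal T$ is sampled exactly. Let the *history* consist of the signs and the other random choices made so far, but not of $\mathcal T$ itself. The likelihood of a sign is $\frac12(1+\delta\xi\,1_{f\in\mathcal T})$. By Bayes' rule, the law of $\mathcal T$ given the history is therefore the forest law of the current network.

*Number of batches.* A batch draws at least $E'/8$ signs, and an edge receives at most $n_o$. Thus $E'$ is halved after $O(n_o)$ batches. There are at most $n_b=O(n_o\Lambda)$ batches, and the total cost is $\tilde O(E+q)$.

*Range of the conductances.* Given $\mathcal T$, generate the $n_o$ signs of every edge in advance. By Hoeffding's inequality, w.h.p. all partial sums are within $\delta n_o/4$ of their means. On this event, step 3 contracts exactly the retired edges that lie in $\mathcal T$. Also, each $\log a_e$ changes by $O(\delta^2n_o)=O(\Lambda)$.

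Conductances therefore stay moderate, in a range determined by $C'$. We choose $\beta$ for this range, and for column sums at most one larger than the initial bound. We choose $C$ last. In what follows, the process is stopped if any asserted bound fails.

*One batch.* Put $\eta^2=40q\beta^2/E'$. Every edge in $\mathcal F$ initially has score at most $\eta^2$. Freeze $\nabla$ and $\Psi$ at the start of the batch, and let $G$ and $u$ vary.

After relative conductance changes given by a diagonal matrix $\Sigma$, the three matrices are

$$X(I+\Sigma Z)^{-1},\qquad (I+Z\Sigma)^{-1}Y,\qquad Z(I+\Sigma Z)^{-1}.$$

Since $\|\Sigma\|\le\delta\le1/(2\beta)$, their norms remain at most $2\beta$. From now on, $X$, $Y$ and $Z$ denote the current matrices.

An edge $f$ is changed at most once in the batch. Just before that change, (T3) shows that it belongs to $\mathcal T$ with conditional probability $Z_{ff}\in[0,1]$. Its sign thus has conditional distribution $\frac12(1+\delta\xi Z_{ff})$. It follows that

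$$\zeta=\frac{\delta\xi}{1+\delta\xi Z_{ff}}$$

has conditional mean zero and satisfies $|\zeta|\le2\delta$. The Sherman–Morrison formula gives the increments

$$\Delta P=-\zeta X_{:f}Y_{f:},\qquad \Delta\hat X_{:e}=-\zeta\hat X_{:f}Z_{fe},\qquad \Delta Y_{e:}=-\zeta Z_{ef}Y_{f:}. \tag{4.4}$$

The sum of column $y$ of $P$ has increment $-\zeta(\mathbf 1^TX_{:f})Y_{fy}$. All these quantities are martingales.

Stop them when $\|\hat X_{:e}\|$ or $\|Y_{e:}\|$ first exceeds $2\eta$ for some $e\in\mathcal F$. Until then, every increment has norm at most $\varsigma=8\delta\beta\eta$.

There are at most $|\mathcal F|/2$ steps, and each chooses uniformly among at least $|\mathcal F|/2$ edges. A predictable quadratic variation is therefore bounded by the largest value, over the steps, of the corresponding sum over $f\in\mathcal F$. For $\hat X_{:e}$, this sum is at most

$$(2\delta)^2(2\eta)^2\sum_fZ_{fe}^2\le\varsigma^2.$$

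The same bound holds for $Y_{e:}$, using a row of $Z$, and for a column sum of $P$, using a column of $Y$. For $P$ itself, the two sums are bounded by $(2\delta)^2(2\eta)^2XX^T$ and $(2\delta)^2(2\eta)^2Y^TY$. Both have norm at most $\varsigma^2$.

Since $\eta/\varsigma=C\Lambda/8$, (T4) shows that w.h.p. none of these martingales moves by $\eta$. In particular, the stopping rule is never triggered. The batch changes $P$ and each of its column sums by at most $\eta\le\tau/(2n_b)$.

*The final network.* Over all batches, $P$ changes by at most $\tau/2$ and its column sums by at most $1/2$. This justifies the use of Lemma 4.1 in every batch.

By Markov's inequality, w.h.p. the final history is such that all decisions in step 3 agree with $\mathcal T$, except with negligible conditional probability. Conditioning on this agreement gives the forest law of the network produced by step 3. By (T3), the entries of $P$ are probabilities of events concerning $\mathcal T$, so this conditioning changes them negligibly.

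The final network has at most $E_*$ edges. No two roots have been merged, because only forest edges were contracted. A listed vertex that was merged with a root simply takes that root's value. Applying (T1) to this network defines $\tilde P$. ∎

## 5. Application of the inexact products

We return to the setting of section 3. For $0\le i\le j<p$, use Theorem 4.2 to approximate $P_j$ by $\tilde P_{ij}$ with tolerance

$$\tau_{ij}^2=\frac{2^{\,i-j}}{4\rho p^3}. \tag{5.1}$$

The tolerance is relaxed as the level $i$ increases. Generation $j$ has $O(N\Lambda2^{-j})$ probes, so a product with $\tilde P_{ij}$ costs $\tilde O(N2^{-i})$ for every $j\ge i$.

Define $F_im=\tilde z$ by back substitution in

$$\tilde z_j=\tilde P_{ij}(\tilde z_{>j},m),\qquad j\ge i.$$

Put $H_i=I+F_i^TF_i$, with $H_i=I$ for $i\ge p$. The matrix $F_i$ has $\tilde O(N2^{-i})$ nonzero columns, and products with $F_i$ and $F_i^T$ cost $\tilde O(N2^{-i})$.

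Subtracting (3.2) on the generations $j\ge i$ gives $(I-\mathcal P')(\tilde z-z)=f$, where $f_j=(\tilde P_{ij}-P_j)(\tilde z_{>j},m)$. By Lemma 3.2 and (5.1),

$$\|\tilde z-z\|^2\le\rho2^{-i}p^2\sum_{j\ge i}2^j\tau_{ij}^2\,\|(\tilde z,m)\|^2\le\tfrac14\|(\tilde z,m)\|^2.$$

Consequently,

$$\tfrac23\|m\|_i\le\|m\|_{H_i}\le2\|m\|_i. \tag{5.2}$$

To include constraints, let $R(m)=\sum_yR_y(m_y)$, where each $R_y$ is proper, closed and convex. Assume that the proximal map of any positive multiple of $R_y$ costs $O(1)$ operations. Bounds and absolute values are examples. For linear systems, take $R=0$.

A *halving routine* for a positive definite matrix $H$ takes $g$, $c>0$ and a starting point $m_0$. It returns a point $m$ in the domain of $R$ with

$$\|m-m_*\|_H\le\tfrac12\|m_0-m_*\|_H,$$

where $m_*$ minimizes $\Phi(m)=\frac12m^THm-g^Tm+cR(m)$. Such a routine also serves for any positive multiple of $H$.

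The next lemma is an inexact form of the accelerated proximal gradient method [14].

**Lemma 5.1.** *Suppose $\hat H/\kappa\preceq H\preceq\hat H$. A halving routine for $H$ can be built from $O(\sqrt\kappa\log^2(2\kappa))$ calls to a halving routine for $\hat H$, and at most as many products with $H$ and $\hat H$.*

*Proof.* Use the $\hat H$-norm. Put $\alpha=\kappa^{-1/2}$ and $r=\|m_0-m_*\|$. Let $\pi(y)$ minimize

$$\tfrac12x^T\hat Hx-(g+(\hat H-H)y)^Tx+cR(x).$$

Up to a constant, this function is $\Phi(x)+\frac12\|x-y\|^2_{\hat H-H}$. It is 1-strongly convex, so for every $z$,

$$\Phi(\pi(y))\le\Phi(z)+\tfrac{1-\alpha^2}2\|z-y\|^2-\tfrac12\|z-\pi(y)\|^2. \tag{5.3}$$

Define

$$\mathcal E(x,v)^2=2\Phi(x)-2\Phi(m_*)+\alpha^2\|v-m_*\|^2.$$

Let $y=(x+\alpha v)/(1+\alpha)$, $x^+=\pi(y)$ and $v^+=x+(x^+-x)/\alpha$. Take $z=(1-\alpha)x+\alpha m_*$ in (5.3). Then

$$z-x^+=\alpha(m_*-v^+),\qquad z-y=\frac{\alpha}{1+\alpha}\big[\alpha(m_*-x)+(m_*-v)\big].$$

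Convexity of the squared norm and $\alpha^2$-strong convexity of $\Phi$ give

$$\mathcal E(x^+,v^+)^2\le(1-\alpha)\,\mathcal E(x,v)^2. \tag{5.4}$$

The algorithm computes approximations $\tilde x_t$ to $x_0=\pi(m_0)$ and $x_{t+1}=\pi(y_t)$, where

$$y_t=\tilde x_t+\tfrac{1-\alpha}{1+\alpha}(\tilde x_t-\tilde x_{t-1}),\qquad \tilde x_{-1}=\tilde x_0.$$

Each approximation starts at $m_0$ and uses enough halvings to reduce the error by the factor $\alpha^3/200$.

Put $x_{-1}=x_0$, $v_t=x_{t-1}+(x_t-x_{t-1})/\alpha$ and $\mathcal E_t=\mathcal E(x_t,v_t)$. Taking $z=m_*$ in (5.3) gives $\mathcal E_0\le r$. Also, $\|x_t-m_*\|_H\le\mathcal E_t$.

As long as $\mathcal E_t\le r$, we have $\|x_t-m_0\|\le2r/\alpha$, and hence $\|\tilde x_t-x_t\|\le\alpha^2r/100$. Thus $y_t$ differs from $(x_t+\alpha v_t)/(1+\alpha)$ by at most $0.03\alpha^2r$. Absorbing this difference into $v_t$ in (5.4) gives

$$\mathcal E_{t+1}\le(1-\alpha/2)\mathcal E_t+0.06\alpha^2r.$$

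By induction, $\mathcal E_t\le r$ and $\mathcal E_t\le\big((1-\alpha/2)^t+0.12\alpha\big)r$. After $O(\alpha^{-1}\log(2/\alpha))$ steps,

$$\|\tilde x_t-m_*\|_H\le\alpha r/2\le\tfrac12\|m_0-m_*\|_H.\qquad∎$$

**Lemma 5.2.** *W.h.p., in $\tilde O(N)$ operations one can construct $H_0$ with $\mathcal H/5\preceq H_0\preceq O(\Lambda^2)\mathcal H$. Products with $H_0$, and a halving routine for it, cost $\tilde O(N)$.*

*Proof.* The construction uses $p$ applications of Lemma 3.1 and at most $p^2$ applications of Theorem 4.2. The comparison with $\mathcal H$ follows from (5.2) and Lemma 3.2.

Choose an integer $s$ with $2^s$ between $C\Lambda^4$ and $2C\Lambda^4$. By (5.2) and Lemma 3.2, a multiple of $H_{i+s}$ satisfies the hypothesis of Lemma 5.1 for $H_i$, with $\kappa=O(\Lambda^32^s)$. For large $C$, that lemma makes at most $2^s$ calls.

Let $\mathcal B_i$ be the set of coordinates on which some $F_l$ with $l\ge i$ depends. These sets are nested, and $|\mathcal B_i|=\tilde O(N2^{-i})$. In a problem with matrix $H_i$, the coordinates outside $\mathcal B_i$ decouple and are solved exactly by scalar proximal maps.

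Let $c_i$ be the cost of a halving routine for $H_i$ on $\mathcal B_i$. Then

$$c_i\le2^s\big(c_{i+s}+\tilde O(N2^{-i})\big),\qquad c_i=0\ \text{ for }i\ge p.$$

Each of the levels $0,s,2s,\dots$ contributes $\tilde O(N)$ to $c_0$. There are at most $p$ levels, and there are at most $N$ controls in all. ∎

Lemmas 5.1 and 5.2 now give our main result.

**Theorem 5.3.** *Let $A$ be an SDDM matrix and let $D\ge0$ be diagonal. Let $\Theta$ be diagonal, with $\Theta_{xx}$ at least the number of nonzeros in row $x$ of $A$. Put $S=A\Theta^{-1}A+D$. Given $b$, a randomized algorithm uses $\tilde O(\operatorname{tr}\Theta)$ operations and, with probability at least $1-\epsilon$, returns $v$ with*

$$\|v-S^{-1}b\|_S\le\epsilon\,\|S^{-1}b\|_S.$$

*In particular, if $A$ has a bounded number of nonzeros per row, systems with matrix $A^2+D$ can be solved in $\tilde O(n)$ operations.*

*Proof.* Take the network of $A$, with ground conductances $A\mathbf 1$. At each $x$ with $D_{xx}>0$, attach a control of conductance $\sqrt{D_{xx}}$. Then $L=A+D^{1/2}$ and $MM^T=D$.

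Since $\Theta\succeq I$, the triangle inequality shows that $\hat S=L\Theta^{-1}L+D$ satisfies $S/3\preceq\hat S\preceq3S$. The Woodbury identity gives

$$\hat S^{-1}=G\big(\Theta-\Theta W\mathcal H^{-1}W^T\Theta\big)G.$$

Replace $G$ throughout by the matrix from (T1). By Lemmas 5.1 and 5.2, the resulting approximation of $\mathcal H$ has a halving routine of cost $\tilde O(N)$. Repeating it $O(\Lambda)$ times solves a system with $\mathcal H$ to negligible relative error.

All norms and inverse norms involved are moderate, so $\hat S^{-1}$ is also applied with negligible relative error. Richardson's iteration for $S$, preconditioned by $3\hat S$, reaches the required accuracy in $O(\log(1/\epsilon))$ steps. The last assertion follows by taking $\Theta$ to be a multiple of $I$ and rescaling $D$. ∎

The same proof gives negligible error and negligible failure probability, which we use next.

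**Theorem 5.4.** *Let $A$ be an SDDM matrix, and let $M$ have exactly one nonzero per column. Suppose that both have at most $\Delta$ nonzeros per row, where $\Delta$ is a constant. Let $\gamma\ge0$. Each of the following holds with probability at least $1-\epsilon$.*

1. *For problem (2.2), one can compute $m$ with $\|m-m_*\|_H\le\epsilon\|d\|$, where $m_*$ is a minimizer. This takes $\lceil2\log(2/\epsilon)\rceil$ forward solves, as many adjoint solves, and $\tilde O(n)$ further operations. The total is $\tilde O(kn)$.*
2. *For the tracking problem, the same accuracy is reached in $\tilde O(kn)$ operations.*
3. *Suppose that $M\ge0$ and $M\mathbf 1\le A\mathbf 1$, as for Dirichlet controls, and that $H\succeq\sigma I$ for a given $\sigma\in(0,1]$. Add to (2.2) a separable convex term $R$ as above, and let $m_*$ be the minimizer. A feasible $m$ with $\|m-m_*\|\le\epsilon(\|m_*\|+\|d\|)$ can be computed in $\tilde O(kn/\sqrt\sigma)$ operations.*

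*Proof.* The nonzero singular values of $J$ are moderate. In items 1 and 2, we may therefore replace $\gamma=0$ by a sufficiently small moderate value. By (T1), forward and adjoint solves with negligible error cost $\tilde O(kn)$.

*Item 1.* For $x>0$,

$$\frac x{1+x}\le1-(1+x/k)^{-k}\le\min(1,x)\le\frac{2x}{1+x}.$$

Put $A_*=A+I/T$, $J_*=A_*^{-1}M$ and $H_*=J_*^TJ_*+\gamma I$. Applying the inequality to the eigenvalues of $TA$ gives $H_*\preceq H\preceq4H_*$. Moreover,

$$H_*^{-1}=\gamma^{-1}I-\gamma^{-2}M^T\big(A_*^2+\gamma^{-1}MM^T\big)^{-1}M. \tag{5.5}$$

Theorem 5.3 applies this matrix in $\tilde O(n)$ operations. The iteration

$$m\leftarrow m+\tfrac25H_*^{-1}\big(J^T(d-Jm)-\gamma m\big)$$

contracts the error in the $H$-norm by the factor $3/5$. Starting at zero, the error is at most $\|d\|$. The stated number of steps reduces it below $\epsilon\|d\|/2$, apart from negligible errors.

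*Item 2.* Let $\partial$ be the $k\times k$ backward difference matrix, and put $\mathcal K=\partial\otimes I+I\otimes A$. Then $J=\mathcal K^{-1}(I\otimes M)$. As in (5.5), it suffices to solve systems with

$$\mathcal K\mathcal K^T+I\otimes D,\qquad D=\gamma^{-1}MM^T.$$

The cross term in $\mathcal K\mathcal K^T$ is $(\partial+\partial^T)\otimes A$. It is positive semidefinite and at most the sum of the other two terms. Thus

$$\partial\partial^T\otimes I+I\otimes(A^2+D)$$

is a preconditioner with condition number at most two.

We diagonalize in time, as in [15]. The eigenvectors of $\partial\partial^T$ have entries $\cos\frac{(2i-1)(2j-1)\pi}{2(2k+1)}$, so a fast Fourier transform does this. There remain $k$ systems with matrices $A^2+D+\lambda_jI$, where the $\lambda_j$ are moderate. Theorem 5.3 applies to each.

*Item 3.* Let $\bar\gamma=\max(\gamma,1)$. Use the network with $L=A_*$, coupling matrix $M/\sqrt{\bar\gamma}$ and $\Theta=\Delta I$. Its ground conductances are at least $1/T$. Then $\bar\gamma\mathcal H=\bar\gamma I+\Delta J_*^TJ_*$, and

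$$H/4\preceq\bar\gamma\mathcal H\preceq(\Delta+1/\sigma)H.$$

Apply Lemma 5.1 to $H$ and a multiple of $H_0$, with $\kappa=\tilde O(1/\sigma)$. Repeat the routine $O(\Lambda)$ times, starting from zero. By strong convexity, the negligible error in $J$ moves the minimizer by a negligible multiple of $\|m_*\|+\|d\|$. ∎

## 6. On the assumptions

**Observation.** Full observation cannot be dropped without solving a much more general problem. The following reduction is in the spirit of [10].

Let $Q$ be nonsingular, with entries in $[-1,1]$ and at most $\Delta$ nonzeros in each row and column. Write $Q=Q_+-Q_-$ for its positive and negative parts. Set $c=\Delta+3$ and

$$\hat Q=\begin{bmatrix}Q_+&Q_-\\I&I\end{bmatrix},\qquad A+I=\begin{bmatrix}cI&-\hat Q\\-\hat Q^T&cI\end{bmatrix}.$$

Then $A$ is SDDM with bounded stencil. Take $k=\delta t=1$ and $\gamma=0$. Control the second block and observe only the first.

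The observed state is $\hat C^{-1}\hat Qm$, where $\hat C=c^2I-\hat Q\hat Q^T$ has bounded condition number. With data $\hat C^{-1}(b,0)$, a control $m=(y,y')$ with relative misfit $\epsilon$ satisfies $\|Qy-b\|=O(\epsilon\|b\|)$. An analogue of Theorem 5.4 for partial observation would therefore solve all such sparse systems in nearly linear time.

**Constraints.** In item 3 of Theorem 5.4, one can always take $\sigma=\min(\gamma,1)$ when $\gamma>0$. There is also a bound that does not involve $\gamma$. Suppose that each node carries at most one control, and that the conductance of a control at $x$ is at least $c_0(A_{xx}+1/T)$ with $c_0\le1$. The identity $Mm=A_*J_*m$ then gives $\sigma=(c_0/\Delta)^2$. This condition places no restriction on the conductivity away from the controlled nodes.

**Discretization.** The proof uses the M-matrix property through random walks, so it does not cover general finite element stiffness matrices. For rows with up to $\Delta$ nonzeros, Theorem 5.3 solves $A^2+D$ in $\tilde O(n\Delta)$ operations. We do not know whether this can be reduced to nearly the number of nonzeros when row lengths are very uneven.

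## 7. Conclusions

For SDDM discretizations with bounded stencil, single-node controls and full observation, the unconstrained control problem can be solved within a polylogarithmic factor of the cost of one simulation. Contrast and regularization affect only that factor. The gain comes from inexact products whose cost falls in proportion to the inverse square of their tolerance.

The result is a complexity bound in exact arithmetic. The powers of the logarithm are large, and we have not implemented the method. A practical version remains to be developed.
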